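# Computing a Fraction of the Optimal Decrease in a Nonsmooth Trust Region Algorithm With Radius Bounded Below

Claude

*Autonomous unpublished manuscript*

**Abstract** The trust region algorithm of Zhou, Zhang and Sun requires a fixed fraction $c_0$ of the globally optimal decrease of a nonsmooth, possibly nonconvex model. We study the cost of such a step in a Euclidean ball of radius $\Delta$. If the model is a quadratic form plus a maximum of $m$ affine functions with slopes at most $L$, then $(2m)^{O(1+L^2\Delta^2/\delta^2)}$ convex problems suffice to minimize it globally to additive error $\delta$, in every dimension. Under the Gap Exponential Time Hypothesis, this exponent is optimal up to a constant factor. For these models, every fraction $c_0<1$ is attainable in polynomial time once we fix the radius, upper bounds on the slopes and the quadratic form, and a positive lower bound on the criticality measure. For the Euclidean exact penalty function, every fraction is NP-hard for suitable fixed values of the same quantities.

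**Keywords** Nonsmooth optimization; trust region subproblem; approximation scheme; computational complexity.

## 1 Introduction

We are concerned with the convex composite problem

$$(CP)\qquad \min_{x\in R^n} f(x)=h(g(x)),\tag{1.1}$$

in which $h$ is finite and convex and $g$ is continuously differentiable. Vector norms are Euclidean unless indicated, and matrix norms are spectral.

Zhou, Zhang and Sun [1] joined the nonsmooth trust region method of Qi and Sun [2] to the radius rule of Jiang et al. [3], and proved global convergence. For (CP) their method is the following.

**Algorithm TR.** Given $x_k$, a symmetric matrix $B_k$ and a radius $\Delta_k$, put $\phi(x,d)=h(g(x)+\nabla g(x)^Td)-f(x)$ and form

$$(SP)\qquad \min_{\|d\|\le\Delta_k}F_k(d)=\phi(x_k,d)+\tfrac12d^TB_kd .\tag{1.2}$$

Let $F_k^*\le0$ be the global minimum. Find a *$c_0$-step*, that is, a vector $d_k$ with

$$\|d_k\|\le\Delta_k,\qquad F_k(d_k)\le c_0F_k^* .\tag{1.3}$$

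Accept it if $f(x_k)-f(x_k+d_k)>-c_2F_k(d_k)$. After a rejection, multiply the radius by $c_3<1$. After an acceptance, keep the radius or multiply it by $c_4>1$, and raise it to $\Delta_{\min}>0$ if it is smaller.

Criticality is measured by $\psi(x,\Delta)=\max_{\|d\|\le\Delta}\{-\phi(x,d)\}$. If the radius is small compared with this measure, a convex problem delivers (1.3). Near a critical point, the lower bound $\Delta_{\min}$ repeatedly takes the algorithm out of that range. This leads to our question: *can the step (1.3) still be computed in polynomial time?*

For linear $\phi$, (SP) is the classical trust region subproblem [4]. For a maximum of $m$ affine functions, it splits into trust region subproblems with linear inequalities. These are polynomially solvable for fixed $m$ [5], when polynomially many faces meet the ball [6], or under a multiplicity condition on the least eigenvalue [7]. Quadratic programs have an approximation scheme when the number of negative eigenvalues is fixed [8], and semidefinite relaxation gives a fraction of order $1/\log m$ under centrally symmetric constraints [9]. On the negative side, it is NP-hard to decide whether a quadratic form takes a negative value on an orthant [11], and [12] proves hardness of the model steps of several constrained methods. These results do not decide what happens at a noncritical point with bounded data when $m$ and the spectrum are unrestricted.

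In this paper we settle that case for two standard outer functions. Suppose that the slopes of $\phi$ are at most $L$, that $\|B_k\|\le M$, and that $\psi(x_k,\Delta)\ge\varepsilon\Delta$, where $\Delta=\Delta_k$. Put

$$\Delta_*=\frac{\varepsilon}{M\sqrt{c_0}},\qquad \kappa=\frac{c_0LM\Delta}{\varepsilon^2}.\tag{1.4}$$

Let $c_0\le1/2$. If $\Delta\le\Delta_*/2$, one convex problem suffices. If $\varepsilon\le L/2$ and both $\Delta/\Delta_*$ and $\kappa$ exceed an absolute constant, the answer depends on $h$:

- For $h=\max$, a step can be computed in time $S^{O(\kappa^2)}$, where $S$ is the input length. Under the Gap Exponential Time Hypothesis (Gap-ETH), the order $\kappa^2$ cannot be lowered.
- For the Euclidean exact penalty, computing a step is NP-hard, although all five parameters are fixed.

The first statement comes from an additive approximation scheme for (SP) that needs no assumption on $B_k$ (Theorem 3.4). Its ingredients have precedents: shifting the Hessian and moving to the boundary [4, 7], placing a grid on the concave variables [8], and using a direction almost orthogonal to $m$ given vectors [9, 10]. The new point is to choose the shift by prescribing the *trace* of the remaining negative part. This one number controls both the size of the grid and the loss in moving to the boundary.

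## 2 Basic assumptions

We fix an iteration and write $\phi(d),B,\Delta,F,F^*$. We use the following assumptions.

**H1.** All subgradients of $\phi$ lie in a compact set $\mathcal A\subset\{a:\|a\|\le L\}$.

**H2.** $\|B\|\le M$, where $M>0$.

**H3.** $\psi(x_k,\Delta)\ge\varepsilon\Delta$, where $\varepsilon>0$.

Write $|v|_{\mathcal A}=\max_{a\in\mathcal A}|a^Tv|$. By H1,

$$\phi(d+v)\le\phi(d)+|v|_{\mathcal A}.\tag{2.1}$$

In the *minimax case*, $h(u)=\max_{i\le m}u_i$ and $\phi(d)=\max_i(b_i+a_i^Td)$. Here H1 means $\|a_i\|\le L$, with $\mathcal A=\operatorname{conv}\{a_i\}$.

In the *Euclidean penalty case*, $h(u_0,u)=u_0+\|u_+\|$ and $\phi(d)=a^Td+\|(b+Ad)_+\|-\|b_+\|$. Here H1 means $\|a\|+\|A\|\le L$.

A *convex problem* is the minimization of $\phi$ plus a convex quadratic over the ball, to a given additive accuracy. Running times refer to deterministic Turing machines and rational inputs of total length $S$.

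For the lower bounds we recall some facts from complexity theory. By the PCP theorem [14], it is NP-hard to distinguish satisfiable 3CNF formulas from those in which a certain constant fraction of the clauses must fail. Gap-ETH [15, 16] asserts that, for some such constant, this task takes time exponential in the number of variables, even with linearly many clauses.

The reduction in [17] bounds the number of occurrences of each variable, keeps a constant gap, and increases the size linearly. Now form the graph with a triangle for each clause and an edge between contradictory literals. Its independence number $\alpha$ is the largest number of simultaneously satisfiable clauses. Hence there are an integer $D$ and a rational $\gamma\in(0,1/3)$ for which the following problem is NP-hard.

**(IS)** Given a graph with $N$ vertices and degrees at most $D$, distinguish $\alpha=N/3$ (*yes*) from $\alpha\le(1/3-\gamma)N$ (*no*).

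Under Gap-ETH, there is also $c_*>0$ such that (IS) cannot be solved in time $O(2^{c_*N})$.

## 3 The computation of a step of Algorithm TR

Call $\omega>0$ a *balancing bound* if every orthonormal system $\{e_j\}$ admits signs $\xi_j=\pm1$ with $|\sum_j\xi_je_j|_{\mathcal A}\le\omega$. The first lemma is standard; part (a) uses the hyperbolic cosine method [18].

**Lemma 3.1** Assume H1.

(a) In the minimax case, $L\sqrt{2\ln(2m)}$ is a balancing bound, and the signs can be found deterministically, one at a time.

(b) Let $w=\mathbf E|\zeta|_{\mathcal A}$, where $\zeta$ is a standard Gaussian vector. Every positive $\omega\ge3w$ is a balancing bound, and independent uniform signs meet it with probability at least $1/2$.

**Proof.** Let $v=\sum_j\xi_je_j$ with independent uniform signs.

(a) For $\tau>0$,

$$\mathbf E\sum_i\cosh(\tau a_i^Tv)=\sum_i\prod_j\cosh(\tau a_i^Te_j)\le me^{\tau^2L^2/2}.$$

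If some signs have been fixed, with partial sum $v'$, the conditional expectation is $\sum_i\cosh(\tau a_i^Tv')\prod_{j\text{ free}}\cosh(\tau a_i^Te_j)$. Choose each sign so that this quantity does not increase. At the end, $e^{\tau|v|_{\mathcal A}}\le2me^{\tau^2L^2/2}$. Take $\tau=\sqrt{2\ln(2m)}/L$.

(b) Apply Jensen's inequality, first conditioning on the signs of the $e_j^T\zeta$, and then on their values. This gives

$$\sqrt{2/\pi}\;\mathbf E|v|_{\mathcal A}\le\mathbf E\Big|\sum_j(e_j^T\zeta)e_j\Big|_{\mathcal A}\le w.$$

Markov's inequality completes the proof. $\square$

We describe the procedure for $\Delta=1$. The substitution $d=\Delta d'$ reduces the general case to this one and multiplies $\omega$ by $\Delta$. We use an orthonormal eigenbasis $e_j$ of $B$, with eigenvalues $\beta_j$ and coordinates $d_j=e_j^Td$.

**Algorithm STEP.** Given $\delta>0$ and a balancing bound $\omega$, put

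$$\eta=\delta/4,\qquad K=\lceil4\omega^2/\delta^2\rceil,\qquad T=2\eta K,\qquad s=\sqrt{2\eta/K}.$$

1. Let $\lambda$ be the least nonnegative number for which the numbers $\nu_j=(-\beta_j-\lambda)_+$ have sum at most $T$. Set $I=\{j:\nu_j>2\eta\}$ and
$$G(d)=F(d)-\tfrac\lambda2(1-\|d\|^2).$$

2. For each $z\in\mathbb Z^I$ with $\sum_j|z_j|\le K$, minimize
$$G_z(d)=G(d)+\tfrac12\sum_{j\in I}(\sqrt{\nu_j}\,d_j-sz_j)^2+\tfrac12\sum_{j\notin I}\nu_jd_j^2\tag{3.1}$$
over the unit ball to accuracy $\eta$. If $I$ is empty, this is one problem. Let $\hat d$ be the computed point with the least value of $G$.

3. If $\lambda=0$ or $\|\hat d\|=1$, return $\hat d$. Otherwise choose signs such that $v=\sum_{\nu_j>0}\xi_je_j$ satisfies $|v|_{\mathcal A}\le\omega$. The line $\hat d+tv$ meets the unit sphere twice. Return the intersection with the smaller value of $F$.

Note that $G\le F$ on the ball, with equality on the sphere. Also, if $\lambda>0$, then $\sum_j\nu_j=T$ by continuity, so $v\ne0$.

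**Lemma 3.2** Step 2 consists of at most $8^K$ convex problems, and $G(\hat d)\le F^*+3\eta$.

**Proof.** The Hessian of $G_z-\phi$ has eigenvalues $\beta_j+\lambda+\nu_j\ge0$, so $G_z$ is convex. Since $\sum_j\nu_j\le2\eta K$, we have $|I|\le K$. The number of vectors $z$ is therefore at most

$$2^{|I|}\binom{K+|I|}{|I|}\le8^K.$$

Let $d^*$ solve (SP). For $j\in I$, obtain $z_j$ by rounding $\sqrt{\nu_j}\,d_j^*/s$ toward zero. By the Cauchy–Schwarz inequality,

$$\sum_j|z_j|\le\frac1s\Big(\sum_j\nu_j\Big)^{1/2}\|d^*\|\le\frac{\sqrt T}{s}=K,$$

so this $z$ occurs in step 2. At $d^*$, the first added term in (3.1) is at most $Ks^2/2=\eta$, and the second is at most $\eta\|d^*\|^2\le\eta$. If $d^z$ is the point computed for this $z$, then

$$G(\hat d)\le G(d^z)\le G_z(d^z)\le G_z(d^*)+\eta\le G(d^*)+3\eta\le F^*+3\eta.\qquad\square$$

**Lemma 3.3** The point $d$ returned in step 3 satisfies $F(d)\le G(\hat d)+\eta$.

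**Proof.** If $\lambda=0$ or $\|\hat d\|=1$, then $F(\hat d)=G(\hat d)$. Otherwise

$$v^T(Bv+\lambda v)=-\sum_j\nu_j=-T.$$

Put $b=\hat d^T(Bv+\lambda v)$. By (2.1), for every real $t$,

$$G(\hat d+tv)\le G(\hat d)+bt+\omega|t|-\frac T2t^2\le G(\hat d)+bt+\frac{\omega^2}{2T}.$$

The choice of $K$ gives $\omega^2/(2T)\le\eta$. The two intersections with the sphere have parameters of opposite signs, so one of them has $bt\le0$. At that point $F=G\le G(\hat d)+\eta$. $\square$

These lemmas give the main result.

**Theorem 3.4** Assume H1, let $\omega$ be a balancing bound, and let $B$ be any symmetric matrix. Algorithm STEP returns $d$ with

$$\|d\|\le\Delta,\qquad F(d)\le F^*+\delta,\tag{3.2}$$

after solving at most $8^{\lceil4\omega^2\Delta^2/\delta^2\rceil}$ convex problems. In the minimax case,

$$8\,(2m)^{17L^2\Delta^2/\delta^2}$$

convex problems suffice, and (3.2) can be attained in time $S^{O(1+L^2\Delta^2/\delta^2)}$.

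**Proof.** Lemmas 3.2 and 3.3 give the first statement. The minimax count follows from Lemma 3.1(a), because $8\ln8<17$.

It remains to account for finite precision. For a given $p$, Jacobi's method yields, in time polynomial in $S$ and $p$, a rational matrix $\widetilde U$ and a rational diagonal matrix $\Lambda$ such that

$$\|\widetilde U-U\|\le2^{-p},\qquad\|B-U\Lambda U^T\|\le2^{-p}$$

for some orthogonal $U$. Apply the procedure to the problem with matrix $\Lambda$ and slopes $\widetilde U^Ta_i$, using tolerance $\delta/2$ and a rational $\omega$ between two and three times the bound in Lemma 3.1(a).

The shift $\lambda$ is then rational, and the ellipsoid method [19] solves each convex problem in polynomial time. Evaluate square roots and hyperbolic cosines to $p$ bits. Map the result back by $\widetilde U$, and shrink it slightly if necessary to restore feasibility. All data and Lipschitz constants have polynomial bit length. Thus, for a polynomially bounded $p$, the slack in $\omega$ absorbs the errors in choosing the signs, and the other errors change $F$ by less than $\delta/2$. $\square$

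We now pass from additive error to condition (1.3).

**Theorem 3.5** Assume H1–H3, and define $\Delta_*$ and $\kappa$ by (1.4).

(a) If $c_0\le1/2$ and $\Delta\le\Delta_*/2$, one convex problem gives a $c_0$-step.

(b) Let $c_0<1$ and $\varepsilon\le M\Delta$; the latter can always be arranged by decreasing $\varepsilon$. In the minimax case, a $c_0$-step can be obtained from at most

$$1+8\,(2m)^{153\kappa^2/(1-c_0)^2}$$

convex problems, and in time $S^{O(1+\kappa^2/(1-c_0)^2)}$.

**Proof.** Suppose that a feasible $d$ satisfies, for some $\theta>0$,

$$F(d)\le-\theta,\qquad F(d)\le F^*+(1/c_0-1)\theta.\tag{3.3}$$

Adding these inequalities with weights $1-c_0$ and $c_0$ gives (1.3).

Let $F_+$ be the convex model obtained by replacing the negative eigenvalues of $B$ by zero. On the ball, $F\le F_+\le F+M\Delta^2/2$. By H3 there is a feasible $\bar d$ with $\phi(\bar d)\le-\varepsilon\Delta$. Convexity and $\phi(0)=0$ give

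$$F_+(t\bar d)\le-t\varepsilon\Delta+\tfrac12t^2M\Delta^2\qquad(0\le t\le1).\tag{3.4}$$

(a) Here $\varepsilon\ge2\sqrt{c_0}M\Delta$. Taking $t=\sqrt{c_0}$ in (3.4) gives $\min F_+\le-\frac32c_0M\Delta^2$. Minimize $F_+$ to accuracy $\frac14c_0M\Delta^2$. The resulting point satisfies

$$F(d)\le-\tfrac54c_0M\Delta^2,\qquad F(d)\le F^*+\big(\tfrac12+\tfrac{c_0}4\big)M\Delta^2.$$

Since $\frac12+\frac{c_0}4\le\frac54(1-c_0)$, (3.3) holds with $\theta=\frac54c_0M\Delta^2$.

(b) Taking $t=\varepsilon/(M\Delta)$ gives $\min F_+\le-\varepsilon^2/(2M)$. Minimizing $F_+$ to accuracy $\varepsilon^2/(6M)$ yields a point with $F\le-\theta$, where $\theta=\varepsilon^2/(3M)$. Next apply Theorem 3.4 with $\delta=(1/c_0-1)\theta$, so that $L\Delta/\delta=3\kappa/(1-c_0)$. The better of the two points satisfies (3.3). $\square$

## 4 Lower bounds for the cost of a step

We first encode (IS) by a quadratic form on a cone. Put $\gamma_1=\gamma/(16(D+2))$.

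**Lemma 4.1** From an instance of (IS) one can construct, in polynomial time, a rational symmetric matrix $H$ of order $N+1$ and a rational matrix $J$ with $2N+1$ rows, such that $\|H\|\le1$, $\|J\|\le2$, and the following hold.

(a) For a yes instance, some $z$ satisfies $\|z\|\le1$, $Jz\le0$ and $\frac12z^THz\ge\gamma_1$.

(b) For a no instance, $\frac12z^THz\le\|(Jz)_+\|$ whenever $\|z\|\le1$.

**Proof.** Let $R=\lceil\sqrt N\rceil$ and $z=(x,s)\in\mathbb R^N\times\mathbb R$. Define

$$q(z)=\sum_ix_i^2-\sum_{\{i,j\}\text{ an edge}}x_ix_j-\Big(\frac13-\gamma\Big)\frac N{R^2}s^2,$$

and put $H=\nabla^2q/(D+2)$. Then $\|H\|\le1$. Let $Jz$ have the entries $-s$, $-x_i$ and $x_i-s/R$. Then $\|Jz\|^2\le3\|z\|^2$.

(a) Let $U$ be an independent set of size $N/3$. Take $x=\mathbf 1_U/(2R)$ and $s=1/2$. Then $\|z\|\le1$, $Jz\le0$, and $q(z)=\gamma N/(4R^2)\ge\gamma/16$.

(b) For $y\in[0,1]^N$,

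$$\sum_iy_i^2-\sum_{\text{edges}}y_iy_j\le\sum_iy_i-\sum_{\text{edges}}y_iy_j\le\alpha.$$

Indeed, the middle expression is multilinear, so it is maximized at some $\mathbf 1_U$, and deleting one end of each edge inside $U$ leaves an independent set. By homogeneity, $q\le0$ on the cone $Jz\le0$.

Given $z$ in the unit ball, let $s'=s_+$, and let $x_i'$ be the point of $[0,s'/R]$ nearest to $x_i$. Then $z'=(x',s')$ lies in the cone, $\|z'\|\le1$, and $\|z-z'\|\le\|(Jz)_+\|$. The function $\frac12z^THz$ is 1-Lipschitz on the ball, which proves (b). $\square$

The next lemma replaces the Euclidean penalty by a maximum of linear functions. It trades their number against their slopes by grouping coordinates into blocks, a familiar device in parameterized complexity.

**Lemma 4.2** Let $\ell\ge1$ be an integer and $b=\lceil(2N+1)/\ell^2\rceil$. There is an explicit maximum $p_\ell$ of at most $\ell^2\,32^b$ rational linear functions, with slopes at most $4\ell$, such that $p_\ell(z)\ge\|(Jz)_+\|$ everywhere and $p_\ell(z)=0$ when $Jz\le0$.

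**Proof.** Split the row indices of $J$ into at most $\ell^2$ blocks of size at most $b$. Put $r=2\lceil\sqrt b\rceil\le4\sqrt b$. Let $V$ consist of the vectors of norm at most 1 that are supported on one block and whose entries are nonnegative multiples of $1/r$.

For $v\in V$, the entries of the integer vector $rv$ have sum at most $r\sqrt b\le4b$. Each block therefore contributes at most $\binom{5b}b\le32^b$ vectors. Define

$$p_\ell(z)=2\ell\max_{v\in V}v^TJz.$$

The slopes are at most $4\ell$. Since $0\in V$, the function vanishes when $Jz\le0$.

Let $u=Jz$ with $u_+\ne0$. The restriction $y$ of $u_+$ to some block has $\|y\|\ge\|u_+\|/\ell$. Round the entries of $y/\|y\|$ down to multiples of $1/r$. This gives $v\in V$ at distance at most $\sqrt b/r\le1/2$ from $y/\|y\|$, with support contained in that of $y$. Hence $v^Tu=v^Ty\ge\|y\|/2$, and $p_\ell(z)\ge\|u_+\|$. $\square$

**Theorem 4.3** There are absolute constants $C\ge1$ and $a>0$ with the following properties. Fix positive rationals $L,M,\Delta,\varepsilon$ and $c_0\le1$ such that

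$$\varepsilon\le L/2,\qquad\Delta\ge C\Delta_*,\qquad\kappa\ge C,\tag{4.1}$$

and consider the subproblems of radius $\Delta$ that satisfy H1–H3.

(a) In the Euclidean penalty case, computing a $c_0$-step is NP-hard.

(b) In the minimax case, under Gap-ETH, no algorithm computes a $c_0$-step in time $O(S^{a\kappa^2})$.

Moreover, fix any positive rationals $L,\Delta,\delta$ with $L\Delta/\delta\ge C$.

(c) Under Gap-ETH, no algorithm attains (3.2) for all minimax subproblems satisfying H1 in time $O(S^{aL^2\Delta^2/\delta^2})$.

**Proof.** Scaling the variables and the objective, we may assume $M=\Delta=1$ in (a) and (b). This preserves $\kappa$ and (4.1). Put

$$\sigma=\frac{\varepsilon^2}{c_0\gamma_1},\qquad\ell=\lfloor\gamma_1\kappa/8\rfloor.$$

If $C$ is large, then $\sigma\le1$, $\ell\ge1$ and $\ell\ge\gamma_1\kappa/16$. Since $L/\sigma=\gamma_1\kappa$, we also have $4\ell\sigma\le L/2$.

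Take $H$ and $J$ from Lemma 4.1. Let $p(z)=\|(Jz)_+\|$ in case (a), and $p=p_\ell$ in case (b). For $d=(z,t)$, define

$$\phi(d)=-\varepsilon t+\sigma p(z),\qquad B=\operatorname{diag}(-\sigma H,\,1).$$

H1 holds because $\varepsilon+4\ell\sigma\le L$, H2 holds because $\sigma\le1$, and H3 holds because $\phi(0,1)=-\varepsilon$. The model is

$$F(d)=\big(\tfrac12t^2-\varepsilon t\big)+\sigma\big(p(z)-\tfrac12z^THz\big).$$

For a no instance, $F\ge-\varepsilon^2/2$ on the whole ball. For a yes instance, $F^*\le-\sigma\gamma_1=-\varepsilon^2/c_0$, so every $c_0$-step has $F(d)\le-\varepsilon^2$. Thus the value of $F$ at a $c_0$-step decides (IS). In case (a) the construction takes polynomial time, which proves (a).

In case (b), Lemma 4.2 gives $S\le\operatorname{poly}(N)\,2^{10N/\ell^2}$. Constructing the instance takes time $\operatorname{poly}(N)\,2^{O(N/\ell^2)}$, and

$$S^{a\kappa^2}\le\operatorname{poly}(N)\,2^{2560\,aN/\gamma_1^2}.$$

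Here the polynomials may depend on the fixed parameters. An algorithm as in (b), followed by evaluation of $F$, would therefore decide (IS) in time $\operatorname{poly}(N)\,2^{O(a+C^{-2})N}$, with an absolute constant in the exponent. For small $a$ and large $C$ this is $O(2^{c_*N})$, contrary to Gap-ETH.

For (c), scale so that $\Delta=1$ and $\delta=\gamma_1/2$. Take $\phi=p_\ell$ and $B=-H$, with $\ell=\lfloor L/4\rfloor=\lfloor\gamma_1L/(8\delta)\rfloor$. A point satisfying (3.2) has $F\le-\gamma_1/2$ for a yes instance and $F\ge0$ for a no instance. The preceding count applies with $L/\delta$ in place of $\kappa$. $\square$

These subproblems do occur in Algorithm TR. Each is the first subproblem for the coercive function $f(x)=\phi(x)+\frac12x^TBx+\|x\|^4$ at $x_0=0$, and this function has the form (CP) with the same $h$.

For fixed $L$, $M$, $c_0\le1/2$ and $\Delta=\Delta_{\min}$, condition (4.1) holds for all small $\varepsilon$. Under Gap-ETH, the best possible exponent for one minimax step at that radius is therefore of order $\varepsilon^{-4}$.

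The lower bounds concern condition (1.3) as stated. They do not bound the cost of finding a critical point, since the convergence proof in [1] uses (1.3) only through a Cauchy type estimate; see also [13]. We have not settled the case $h=\|\cdot\|_1$ with all parameters fixed.

## 5 Applications

We first return to a whole run of Algorithm TR.

**Corollary 5.1** Let $f=\max_{i\le m}g_i$ and $c_0<1$. Suppose that each $\nabla g_i$ is $L_1$-Lipschitz on $R^n$ and has norm at most $L$ on $\{f\le f(x_0)\}$. Suppose also that $\|B_k\|\le M$ and $f(x_0)-\inf f\le\Gamma$. Then Algorithm TR can be run until $\psi(x_k,1)<\varepsilon$ by solving $(2m)^{O(1)}$ convex problems in total. The implied constant depends only on $L,L_1,M,\Gamma,\varepsilon$ and the parameters of the algorithm.

**Proof.** While $\psi(x_k,1)\ge\varepsilon$, the argument for (3.4) gives

$$-F_k(d_k)\ge\tfrac12c_0\varepsilon\min\{1,\Delta_k,\varepsilon/M\}.$$

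The model error is at most $\frac12(L_1+M)\Delta_k^2$. Hence every step with radius below a fixed constant is accepted. The radii are therefore bounded below, and each acceptance reduces $f$ by a fixed amount. This bounds the number of acceptances, hence the radii from above, and hence the number of rejections. At each iteration, apply Theorem 3.5(b) with $\min\{\varepsilon,\varepsilon/\Delta_k,M\Delta_k\}$ in place of $\varepsilon$. $\square$

Next we consider the trust region subproblem with linear inequalities,

$$(EP)\qquad q^*=\min\{q(d)=c^Td+\tfrac12d^TBd:\ \|d\|\le1,\ a_i^Td\le b_i,\ i=1,\dots,m\},\tag{5.1}$$

where $\|a_i\|\le1$. The results of [5, 6, 7] solve (EP) under restrictions on the number of constraints, their faces, or the spectrum of $B$. For additive approximation, a Slater margin replaces all these restrictions.

**Corollary 5.2** Let $\rho,\tau\in(0,1]$, and let $W>0$ satisfy $W\ge\|c\|+\|B\|$. Suppose that a point $\bar d$ is given with $\|\bar d\|\le1$ and $a_i^T\bar d\le b_i-\rho$ for all $i$. Then a feasible point of (EP) with value at most $q^*+\tau W$ can be computed in time $S^{O(\rho^{-2}\tau^{-2})}$.

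**Proof.** Put $v(d)=\max\{0,\max_i(a_i^Td-b_i)\}$ and $F=q+(2W/\rho)v$. Up to an additive constant, this is a minimax model with $m+1$ pieces and slopes at most $3W/\rho$. Its minimum on the ball is at most $q^*$. Theorem 3.4 gives $d$ in the ball with $F(d)\le q^*+\tau W$. The point

$$d'=\frac{\rho d+v(d)\bar d}{\rho+v(d)}$$

is feasible for (EP), and $\|d'-d\|\le2v(d)/\rho$. Since $q$ is $W$-Lipschitz on the ball, $q(d')\le F(d)$. $\square$

The margin cannot be dropped. By Lemma 4.1, minimizing $-\frac12z^THz$ subject to $Jz\le0$ and $\|z\|\le1$ to within $\gamma_1/2$ is NP-hard.

Finally, let $h$ be the largest eigenvalue of a symmetric matrix of order $m$, so that

$$\phi(d)=\lambda_{\max}\Big(G_0+\sum_{i=1}^nd_iG_i\Big)-\lambda_{\max}(G_0).$$

Take $\mathcal A=\{(\operatorname{tr}G_iX)_{i=1}^n:X\succeq0,\ \operatorname{tr}X=1\}$. Then $|v|_{\mathcal A}=\|\sum_iv_iG_i\|$. With $\Sigma=\|\sum_{i=1}^nG_i^2\|$, the Gaussian series inequality [20, Theorem 4.1.1] states that $\mathbf E\|\sum_i\zeta_iG_i\|\le\sqrt{2\Sigma\ln(2m)}$. By Lemma 3.1(b) and Theorem 3.4, for every $B$, the subproblem can be solved to additive error $\delta$ by $(2m)^{O(1+\Sigma\Delta^2/\delta^2)}$ convex problems and, on average, at most two draws of random signs.

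## References

[1] H. Zhou, D. Zhang and W. Sun, A trust region algorithm model with radius bounded below for minimization of locally Lipschitzian functions, First International Symposium on Optimization and Systems Biology, Beijing, 2007, 405–411.

[2] L. Qi and J. Sun, A trust region algorithm for minimization of locally Lipschitzian functions, Mathematical Programming 66 (1994), 25–43.

[3] H. Jiang, M. Fukushima, L. Qi and D. Sun, A trust region method for solving generalized complementarity problems, SIAM Journal on Optimization 8 (1998), 140–157.

[4] J. J. Moré and D. C. Sorensen, Computing a trust region step, SIAM Journal on Scientific and Statistical Computing 4 (1983), 553–572.

[5] Y. Hsia and R.-L. Sheu, Trust region subproblem with a fixed number of additional linear inequality constraints has polynomial complexity, arXiv:1312.1398.

[6] D. Bienstock and A. Michalka, Polynomial solvability of variants of the trust-region subproblem, Proceedings of SODA 2014, 380–390.

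[7] V. Jeyakumar and G. Li, Trust-region problems with linear inequality constraints: exact SDP relaxation, global optimality and robust optimization, Mathematical Programming 147 (2014), 171–206.

[8] S. A. Vavasis, Approximation algorithms for indefinite quadratic programming, Mathematical Programming 57 (1992), 279–311.

[9] A. Nemirovski, C. Roos and T. Terlaky, On maximization of quadratic form over intersection of ellipsoids with common center, Mathematical Programming 86 (1999), 463–473.

[10] S. Wang and Y. Xia, On the ball-constrained weighted maximin dispersion problem, SIAM Journal on Optimization 26 (2016), 1565–1588.

[11] K. G. Murty and S. N. Kabadi, Some NP-complete problems in quadratic and nonlinear programming, Mathematical Programming 39 (1987), 117–129.

[12] The computational landscape of constrained cubic regularization and quadratic programming, arXiv:2612.28880.

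[13] J. V. Burke and A. Engle, Line search and trust-region methods for convex-composite optimization, arXiv:1806.05218.

[14] S. Arora, C. Lund, R. Motwani, M. Sudan and M. Szegedy, Proof verification and the hardness of approximation problems, Journal of the ACM 45 (1998), 501–555.

[15] I. Dinur, Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover, ECCC Report TR16-128, 2016.

[16] P. Manurangsi and P. Raghavendra, A birthday repetition theorem and complexity of approximating dense CSPs, Proceedings of ICALP 2017.

[17] C. H. Papadimitriou and M. Yannakakis, Optimization, approximation, and complexity classes, Journal of Computer and System Sciences 43 (1991), 425–440.

[18] J. Spencer, Balancing games, Journal of Combinatorial Theory B 23 (1977), 68–74.

[19] M. Grötschel, L. Lovász and A. Schrijver, Geometric Algorithms and Combinatorial Optimization, Springer, Berlin, 1988.

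[20] J. A. Tropp, An introduction to matrix concentration inequalities, Foundations and Trends in Machine Learning 8 (2015), 1–230.
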